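# The Limits of Local Improvement for Greedy Matchings with Random Weights

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let the edges of the complete graph $K_{2n}$ have independent weights, uniform on $[0,1]$. The expected weight of a minimum perfect matching is bounded as $n$ grows [1], [13]. Avis [2] analysed two greedy heuristics for this problem and found that both have expected weight of order $\ln n$. He closed with a suggestion of Akl: follow the greedy phase by a second phase, which exchanges two edges of the matching for two others whenever this lowers the weight. How much of the logarithmic gap can such a phase close?

The outcome depends on which improving exchanges are chosen, and we ask about the best possible choices. The following statements hold for both heuristics.

* With exchanges of two edges, the gap stays logarithmic. With probability tending to one, *every* improving sequence ends at weight at least $(\ln n)/1000$.
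* With exchanges of up to three edges, the weight can be made bounded. For each $\eta>0$ and large $n$, with probability at least $1-\eta$ some improving sequence reaches weight at most $C(\eta)$.
* With exchanges of up to four edges, with probability tending to one some improving sequence reaches the exact optimum.

The lower bound comes from a more general fact. With probability tending to one, no sequence of improving 2-exchanges alters more than $n^{0.995}$ edges of any matching or tour of weight $n^{o(1)}$. The other two results show that this fact is special to 2-exchanges. They are existence theorems, and their sequences are built with knowledge of the final matching.

The closest earlier work concerns 2-exchanges for the travelling salesman problem with random weights. Engels and Manthey [4] bound the weight of the worst locally optimal tour from above. Englert, Röglin and Vöcking [5] bound the number of exchanges. Manthey and van Rhijn [12] bound the number of locally optimal tours, and point out how little is known about the directed graph of improving exchanges. Johnson and McGeoch [8] observed in experiments that the error after a greedy start grows with $n$. Local optimality alone cannot explain this, since the optimum is itself locally optimal. Monotone paths to an optimum have also been studied in random fitness landscapes [10]. We know of no published result on which solutions can be reached from a greedy one under random weights.

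Section 2 recalls the heuristics and the facts we need about them. Section 3 proves the lower bound for 2-exchanges. Section 4 constructs the sequences of 3-exchanges and 4-exchanges.

## 2. The Heuristics

We write $w(uv)$ for the weight of an edge and $w(S)$ for the weight of a set of edges. An event holds *whp* if its probability tends to one, and $n$ is always assumed large. Estimates for sums of independent indicators are applications of Chernoff's bounds.

**Greedy I** repeatedly takes the first unmatched node in a random order and matches it to its nearest unmatched node.

**Greedy II** repeatedly adds the lightest edge between two unmatched nodes.

A *$k$-exchange* deletes at most $k$ edges of a solution and inserts equally many, so as to give another solution. Its *gain* is the weight deleted minus the weight inserted. It is *improving* if the gain is positive.

Throughout, $G$ is the output of either heuristic, and $g_r$ is the weight of the edge chosen when $2r$ nodes remain. Given the whole run and these weights, the edges outside $G$ are independent. Each is uniform on an interval $[s,1]$, where $s$ is at most the weight of the first edge of $G$ that met it.

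**Lemma 2.1** *We have $E(g_r)\le 2/r$ and $P\{g_1\le\rho\}\le\rho$. Whp $g_r\le 4(\ln n)/r$ for all $r$. For fixed $0\le a<b\le1$, whp*
$$\sum_{n^a\le r\le n^b}g_r=\Big(\frac{b-a}2+o(1)\Big)\ln n .$$

**Proof:** The map $w\mapsto-\ln(1-w)$ makes the weights exponential and does not change the run. Put $\xi_r=-\ln(1-g_r)$. By lack of memory there are independent standard exponential variables $E_i$ with
$$\xi_r=\frac{E_r}{2r-1}\quad\text{(Greedy I)},\qquad \xi_r=\sum_{i=r}^n\frac{E_i}{i(2i-1)}\quad\text{(Greedy II)}.$$
The first three claims follow from $g_r\le\xi_r$, from $\xi_1\ge E_1$, and from the fact that whp all $E_i\le2\ln n$.

In both cases $E(\xi_r)=1/(2r)+O(r^{-2}+n^{-1})$. In a sum of distinct $\xi_r$ the coefficient of $E_i$ is $O(1/i)$, so the sum has bounded variance. Finally $0\le\xi_r-g_r\le\xi_r^2$ and $\sum_r E(\xi_r^2)=O(1)$. □

**Lemma 2.2** *Whp every edge of the minimum perfect matching has weight at most $3n^{-1/4}$.*

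**Proof:** Call an edge short if its weight is at most $n^{-1/4}$. By union bounds, whp every node meets at least $n^{3/4}$ short edges, and any two disjoint sets of $\lceil\sqrt n\rceil$ nodes are joined by a short edge.

Let $uv$ be in the optimum. Choose $\lceil\sqrt n\rceil$ other matching edges $aa'$ with $ua$ short, and as many further matching edges $bb'$ with $vb$ short. Some $a'b'$ is short. Replacing $uv,aa',bb'$ by $ua,a'b',bv$ cannot be improving, which gives the bound. □

The only outside result on matchings that we use is that the expected minimum weight is bounded. For standard exponential weights it tends to $\pi^2/12$ [13], and uniform weights are stochastically smaller.

## 3. Analysis of 2-Exchanges

**Theorem 3.1** *Let $1\le W=n^{o(1)}$. Whp the following holds simultaneously for all perfect matchings and all tours of $K_{2n}$ of weight at most $W$. Every sequence of improving 2-exchanges starting there deletes or inserts at most $n^{0.995}$ distinct edges.*

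**Corollary 3.1** *Whp every matching reachable from $G$ by improving 2-exchanges has weight at least $(\ln n)/1000$. The same holds for tours reachable from the nearest neighbour tour with a fixed first node.*

**Proof:** Take $W=2\ln n$. By Lemma 2.1, the edges of $G$ with $r\ge n^{0.996}$ have total weight $(0.002+o(1))\ln n$, and any $n^{0.995}$ of them have total weight $o(1)$. For the tour, the edge chosen when $r$ nodes are unvisited has $\xi_r=E_r/r$, and the same calculation applies. □

The total gain is at most $W$, so a sequence that changes many edges contains many exchanges of very small gain. That such gains are unlikely, and that linearly independent gains are unlikely together, is the idea behind [5], [6] and [9]. Here it does not suffice, because an exchange that brings in new nodes can be chosen in too many ways. We show that a second coincidence is needed when such a node returns to a light edge. The main difficulty is that a sequence may use the same edges many times.

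Put $\epsilon=1/120$ and
$$m=\lfloor n^{1-\epsilon}\rfloor,\quad \omega=W\ln^2n,\quad h=m/\omega^3,\quad M=m\omega^4,\quad D=\omega^7,$$
$$\theta=W/h,\qquad \gamma=h/M^2,\qquad \delta=\gamma h=\omega^{-14}.$$
Both $\theta$ and $\gamma$ are $n^{-1+\epsilon+o(1)}$, and $(2D+1)\gamma\le\theta$. An edge is *light* if its weight is at most $\theta$, and *heavy* otherwise. A solution of weight at most $W$ has at most $h$ heavy edges.

In this section an *exchange* is any replacement of two disjoint edges by two other disjoint edges on the same four nodes, without reference to a solution. We need three lemmas.

**Lemma 3.1** *Whp the following hold.*

*(a) Every set of $x$ nodes spans at most $3x^2\theta+4x\ln n$ light edges.*

*(b) At most $n^{5\epsilon}$ cycles of length four have all their weights at most $2\theta$.*

*(c) For all nodes $u\ne v$ and all real $t$, at most $n^{2\epsilon}$ other nodes $p$ satisfy $|w(pu)-w(pv)-t|\le2\theta$.*

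*(d) For all nodes $q,y$, possibly equal, and all real $t$, at most $n^{3\epsilon}$ ordered pairs $(a,b)$ of other nodes have $ab$ light and $|w(aq)+w(by)-t|\le3\theta$.*

**Proof:** A binomial variable of mean $\mu$ exceeds $s\ge2e\mu$ with probability at most $2^{-s}$. This and a union bound give (a). Markov's inequality gives (b), since the expected number is at most $(4n\theta)^4$.

For (c) and (d), round $t$ to a multiple of $\theta$ and widen the tolerance by $\theta$, which leaves polynomially many cases. In (c) the count is binomial with mean $O(n\theta)$. In (d), condition on the edges that avoid $q$ and $y$. Except with superpolynomially small probability, the light ones form a graph of maximum degree $O(n\theta)$. The ordered pairs then split into $O(n\theta)$ classes of node-disjoint pairs. Within a class the count is binomial with mean $O(n\theta)$, and the same tail bound applies. □

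Assume (a)–(d). A *bad stretch* is an improving sequence that starts at weight at most $W$, has total gain at most $\delta$, and deletes or inserts at least $m$ distinct edges. We shall show that whp there is none.

Consider a bad stretch. Let $E$ be the set of edges it deletes or inserts, and shorten it so that $m\le|E|\le m+3$. Let $X$ be the set of ends of these edges, and $x=|X|\le3m$. An exchange of the stretch is *fast* if its gain is at most $\gamma$, and *slow* otherwise. There are at most $h$ slow exchanges.

Let $B$ consist of the heavy edges of $E$ that belong to the initial solution or are inserted by a slow exchange. Then $|B|\le3h$. Let $K_0$ consist of $B$ and all light edges inside $X$, and put $K=K_0\cup E$. By (a), $|K|\le M$.

**The matching $R$.** If $x<m/\omega^2$, put $R=\emptyset$. Otherwise take, for each node of $X$, the last edge inserted at that node. These edges lie in the final solution and cover $X$. They have maximum degree at most two, so they contain a matching of at least $x/3$ edges. Discard from it every edge that

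* is heavy, or is inserted by a slow exchange;
* meets an edge of $B$, or a node of degree more than $D$ in $K$; or
* lies on one of the cycles in (b).

This discards $O(h+n^{5\epsilon})=o(x)$ edges. The remaining matching $R$ has at least $x/4$ edges.

A *closing exchange* is an exchange that has all four edges in $K$, inserts an edge of $R$, and has gain in $(0,\theta]$. It need not occur in the stretch. Each edge of $R$ is inserted by a closing exchange of gain at most $\gamma$.

Every closing exchange deletes an edge outside $K_0$. Indeed, its deleted edges meet an edge of $R$, so they are not in $B$. If both were light, all four weights would be at most $2\theta$.

**The exploration.** We rebuild $K$ as a list of *known* edges, beginning with $K_0$ in a fixed order. Each step takes an exchange whose deleted edges are known, and appends its unknown inserted edges, again in a fixed order. Nothing is removed from the list.

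An exchange whose deleted edges have positions $i<j$ has *code* $(j,i,\sigma)$, where the bit $\sigma$ tells which pair is inserted. There are at most $M^2$ codes, and we order them lexicographically. The next step is chosen by the following rules.

1. Suppose that some closing exchange deletes two known edges, at least one of them appended by the preceding step, and inserts an unknown edge. Take one such exchange. This is an *extra* step.
2. Otherwise, among the fast exchanges that delete two known edges and insert at least one unknown edge, take the one of least code. This is an *ordinary* step.

When neither rule applies, all of $K$ is known, by induction along the stretch. The codes of the ordinary steps increase, since an exchange that becomes available later deletes an edge appended later.

At any moment, call an exchange with known deleted edges *special* if one of the following holds.

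(S1) An edge of $R$ joins its two deleted edges.

(S2) It deletes $aq,pr$ and inserts $ap,qr$, where $qr$ is known, and there are nodes $b$ and $y\ne r$ such that $ab\in R$, the edges $by,py$ are known, and
$$|w(aq)+w(by)-w(ab)-w(qr)+w(pr)-w(py)|\le2\theta. \tag{1}$$

Whether an exchange is special depends only on $R$, the known edges and their weights.

**Lemma 3.2** *At most $L=n^{5/3+2\epsilon}$ exchanges are ever special.*

**Proof:** At most $2|R|D^2$ exchanges satisfy (S1). For (S2) we count the tuples $(a,b,q,y,p,r)$, with degrees taken in $K$. There are at most $xD^2$ choices of $(a,b,q,y)$.

If $q$ has degree at most $n^{2/3}$, there are at most $n^{2/3}$ choices of $r$. Since $r\ne y$, (1) and (c) then leave at most $n^{2\epsilon}$ choices of $p$. If $y$ has degree at most $n^{2/3}$, we choose $p$ first and then $r$, using $p\ne q$. These cases give at most $n^{5/3+\epsilon+o(1)}$ tuples.

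Otherwise there are at most $(2Mn^{-2/3})^2$ choices of $(q,y)$ and $2M$ choices of $(p,r)$. The nodes $a,b$ have degree at most $D$, so they differ from $q,y$. By (1) and (d) there are at most $n^{3\epsilon}$ choices of $(a,b)$. This gives at most $n^{5/3+o(1)}$ tuples. □

An ordinary step is *checked* if it appends two edges, and some closing exchange deletes one of them and has its other three edges known before the step. A step is *marked* if it is extra, or checked, or ordinary and special when taken.

**Lemma 3.3** *At least $|R|/8$ steps are marked.*

**Proof:** We show that each $ab\in R$ shares a node with a step that is marked or is immediately followed by an extra step. The lemma follows because a step has four nodes.

Take a closing exchange $\mu$ that inserts $ab$, at first one of gain at most $\gamma$. Let $\nu$ be the first step after which both deleted edges of $\mu$ are known. Name the nodes so that $\mu$ deletes $ap,by$ and inserts $ab,py$, and $\nu$ appends $ap$.

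We are done if $\nu$ is extra. We are also done if $py$ is unknown after $\nu$, since rule 1 then applies. So assume that $\nu$ is ordinary and that $py$ is known after it. As $py$ meets $ap$, it was known before $\nu$.

Suppose that $\nu$ appends two edges. If the second is not $by$, then $\nu$ is checked. If it is $by$, then $\nu$ deletes either $ab,py$ or $ay,bp$. In the first case $\nu$ is the reverse of $\mu$, which is impossible because both have positive gain. In the second case (S1) holds.

Suppose that $\nu$ appends only $ap$. Say it deletes $aq,pr$ and inserts $ap,qr$. Then $qr$ and $by$ were known before $\nu$. The expression inside the absolute value in (1) is the sum of the gains of $\mu$ and $\nu$. So (S2) holds if $r\ne y$.

There remains the case $r=y$. Here $q\ne b$, since $\nu$ is not the reverse of $\mu$. Consider the exchange that deletes $aq,by$ and inserts $ab,qy$. Its gain is the sum of the gains of $\mu$ and $\nu$, and all its edges were known before $\nu$. Repeat the argument with this exchange in place of $\mu$.

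Each repetition passes to an earlier step that appends an edge at $a$ or $b$, so there are at most $2D$ repetitions. The gain therefore stays in $(0,(2D+1)\gamma]\subseteq(0,\theta]$. Thus every exchange obtained is closing, and the argument ends in one of the earlier cases. □

**Proof of theorem.** Condition on the light edges and their weights, subject to (a). The heavy weights are now independent and uniform on $(\theta,1]$, with density at most 2. If (b)–(d) hold and there is a bad stretch, its exploration has a *description* consisting of:

* the sets $X$, $B$ and $R$;
* the set of codes of the ordinary steps that are not special;
* the set of ranks of the special ordinary steps, as explained below;
* the positions in the exploration of the extra steps and of the checked steps that are not special, each with one of $4D$ labels.

A label identifies a closing exchange. It gives the node $a$ among the four nodes of the checked step, or of the step preceding the extra step. This determines the appended edge $ap$ and the edge $ab\in R$. It then gives $y$ among the at most $D$ known neighbours of $b$.

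To replay a description, reveal the weights in $B$ and scan the codes in increasing order. Keep a count of the codes that are special when scanned. The *rank* of a special step is the value of this count at its code, and is at most $L$ by Lemma 3.2. Take a step whenever its code or rank is listed, and insert the extra steps at their positions. Reveal each further weight only when its edge is appended.

The replay *succeeds* if all its instructions make sense, the ordinary steps have gain in $(0,\gamma]$, and the labelled closing exchanges have gain in $(0,\theta]$. Fix a description. Given the past of the replay, an ordinary step succeeds with probability at most $2\gamma$, and an extra step with probability at most $2\theta$. A labelled checked step succeeds with probability at most $2\theta\cdot2\gamma$: the closing exchange confines one new weight, and then the step's own gain confines the other.

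First let $x<m/\omega^2$. By (a), $|K_0|=o(m)$, so there are at least $m/3$ steps. As $R$ is empty, all are ordinary and none is special. There are $e^{o(m)}$ choices of $X$ and $B$. Since $M^2\gamma=h$, the probability that some such description succeeds is at most
$$e^{o(m)}\sum_{j\ge m/3}\frac{(2h)^j}{j!}\le e^{o(m)}\Big(\frac{6e}{\omega^3}\Big)^{m/3}=o(1).$$

Now fix $x\ge m/\omega^2$. There are at most $n^{(\epsilon+o(1))x}$ choices of $X$, at most $(2n)^{6h}=e^{o(x)}$ choices of $B$, and at most $(eM/x)^x=n^{o(x)}$ choices of $R$. Summing over the sets of codes contributes at most $\sum_j(2h)^j/j!=e^{o(x)}$. By Lemma 3.3, the remaining data contribute at most
$$\sum_{s_1+s_2+s_3\ge x/32}\frac{(8MD\theta)^{s_1}}{s_1!}\,\frac{(8MD\theta)^{s_2}}{s_2!}\,\frac{(2L\gamma)^{s_3}}{s_3!}=\sum_{s\ge x/32}\frac{Y^s}{s!},$$
where $Y=16MD\theta+2L\gamma=n^{2/3+3\epsilon+o(1)}$. The last sum is at most
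$$2(32eY/x)^{x/32}=n^{-(1/3-4\epsilon-o(1))x/32}.$$
Since $(1/3-4\epsilon)/32=3/320>\epsilon$, the total over all $x$ is $o(1)$. So whp there is no bad stretch.

Finally, cut any improving sequence from left to right into maximal stretches of total gain at most $\delta$, separated by single exchanges. A stretch and the exchange after it together gain more than $\delta$, so there are at most $W/\delta+1$ stretches. The number of edges involved is at most
$$(W/\delta+1)(m+4)=n^{1-\epsilon+o(1)}\le n^{0.995}.\qquad\square$$

## 4. Analysis of Larger Exchanges

**Theorem 4.1** *(a) Whp some sequence of improving 4-exchanges leads from $G$ to the minimum perfect matching.*

*(b) For every $\eta>0$ there is a constant $C$ such that, for large $n$, with probability at least $1-\eta$ some sequence of improving 3-exchanges leads from $G$ to a matching of weight at most $C$.*

We first walk to the goal through matchings that miss two nodes, allowing the weight to rise and fall. We then join the two missing nodes by a short alternating path. This path is readjusted at each move, so that it absorbs the changes in weight with very little loss.

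Fix $\rho\in(0,1)$ and put $\tau=1/\ln n$. An edge is *small* if its weight is at most $\tau$. Let $Z$ be the set of nodes of the last $\lceil n^{0.01}\rceil$ greedy edges. By Lemma 2.1 we may assume that all earlier greedy edges have weight at most $\tau/4$.

For $t=\tau/4$ or $t=\tau$, let $\mathcal F_t$ record the node order of Greedy I, all edges of weight at most $t$ with their weights, and then all weights inside $Z$. The first two items determine $Z$ and whether our assumption holds. Hence $\mathcal F_t$ determines $G$, and given $\mathcal F_t$ the unrecorded weights are independent and uniform on $(t,1]$.

A matching with $n-1$ edges has two unmatched nodes, its *holes*. A *slide* along $yx$, where $y$ is a hole, inserts $yx$ and deletes the matching edge $xy'$, so that $y'$ becomes a hole. Such moves are familiar from Lin and Kernighan [11] and from Jerrum and Sinclair [7].

A *$\lambda$-plan with goal $T$* is a sequence of matchings $N_0,\dots,N_\ell$, with $\ell\le n^2$, and of numbers $v_0,\dots,v_\ell\in[0.8\rho,0.9\rho]$, with these properties:

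* $N_0$ is $G$ without its last edge, and $N_\ell$ is $T$ without one small edge;
* $N_{i+1}$ comes from $N_i$ by a slide along a small edge, and
$$w(N_{i+1})+v_{i+1}\le w(N_i)+v_i-\lambda. \tag{2}$$

The theorem rests on two lemmas. The first turns a plan into an improving sequence, and the second supplies a plan.

**Lemma 4.1** *There is a constant $\Lambda=\Lambda(\rho)\ge1$ with the following property. Put $\lambda_3=\Lambda(\ln n)/n$ and $\lambda_4=n^{-1.1}$. Let $k\in\{3,4\}$, and let $T$ be a perfect matching determined by $\mathcal F_\tau$. Whp, if $g_1>\rho$ and there is a $\lambda_k$-plan with goal $T$, then improving $k$-exchanges lead from $G$ to $T$.*

**Proof:** Condition on $\mathcal F_\tau$ and fix a plan, which depends on nothing else. We may assume that every node meets $o(n)$ small edges. Put $\kappa=\lambda_k/4$, and $N_j=N_\ell$ for $j>\ell$.

Write an oriented edge as $A=(A^-,A^+)$. A *bridge* for a matching $N$ with holes $y,z$ is a sequence $(A_1,\dots,A_j)$ of distinct edges of $N$, each oriented. It stands for the perfect matching obtained by replacing these edges with
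$$yA_1^-,\ A_1^+A_2^-,\ \dots,\ A_j^+z .$$
Its *excess* is the weight of that perfect matching minus $w(N)$. Replacing $a$ consecutive members of a bridge by $b$ new ones is an $(a+b+1)$-exchange.

A bridge $(A,C)$ for $N_i$ is *ready* if

* $A$ and $C$ are small edges of $N_i\cap N_{i+1}$ that avoid $Z$;
* $w(yA^-)$ and $w(C^+z)$ are at most $\rho/5$; and
* its excess lies in $(v_i-\kappa,v_i]$.

We claim that from every ready bridge for $N_i$, improving $k$-exchanges lead to a ready bridge for $N_{i+1}$. Fix $i$ and $(A,C)$, and condition on the three weights that make the bridge ready. It suffices to show that the claim then fails with probability $O(n^{-9})$. By symmetry, let the slide move the hole $y$ to $y'$ through $x$.

Choose four disjoint *pools* of $\lceil n/5\rceil$ small edges of $N_i\cap N_{i+1}\cap N_{i+2}$, avoiding $Z$, $A$ and $C$, and orient their edges. To *filter* a pool is to keep those members for which a specified edge to a fixed node has weight at most $\rho/5$. With $\alpha=\rho/100$, at least $\alpha n$ members remain, except with exponentially small probability.

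We use the following observation repeatedly. Let $S$ be a set of $s$ oriented edges, and $P$ a disjoint set of at least $\alpha n/2$ pool edges. For each pair in $S\times P$, specify a *link*, that is, an edge joining the two which has not been examined since the conditioning on $\mathcal F_\tau$. Specify also an interval of length $u$ in $(\tau,1]$. Put $\beta=\alpha/24$. Then

> (∗) at least $\beta n\min(su,1)$ members of $P$ have a link whose weight lies in its interval, except with probability $\exp(-\beta n\min(su,1)/4)$.

Indeed, only $o(sn)$ links are small, so at least half of the members of $P$ have $s/2$ or more unrecorded links. These members succeed independently, each with probability at least $\min(su,1)/3$.

In each application the link joins two consecutive members of a bridge, and its interval is chosen to put the excess into a prescribed subinterval of $[0.7\rho,0.95\rho]$. The bridge inserts at most three other edges, each of weight at most $\rho/5$, and deletes at most three small edges. So the interval for the link does lie in $(\tau,1]$.

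*The case $k=4$.* Let $B_j$ range over pool $j$, and filter the four pools by $yB_1^-$, $B_2^+C^-$, $y'B_3^-$ and $B_4^+z$ respectively. We make three moves,
$$(A,C)\to(B_1,B_2,C)\to(B_3,B_2,C)\to(B_3,B_4).$$
The second move includes the slide. It deletes $yB_1^-$, $B_1^+B_2^-$, $xy'$, $B_3$ and inserts $yx$, $B_1$, $y'B_3^-$, $B_3^+B_2^-$. Thus all three are 4-exchanges. By (2) they are improving if the three new excesses lie in
$$(v_i-2\kappa,v_i-\kappa],\qquad(v_{i+1},v_{i+1}+\kappa],\qquad(v_{i+1}-\kappa,v_{i+1}].$$

By (∗), applied to the links $B_1^+B_2^-$, there are $\Omega(n^{0.9})$ edges $B_2$ that permit the first move. The links $B_3^+B_2^-$ to these edges give $\Omega(n^{0.8})$ edges $B_3$ that permit the first two moves. The links $B_3^+B_4^-$ then give $\Omega(n^{0.7})$ edges $B_4$ that permit all three.

*The case $k=3$.* Filter pool 1 by $yB^-$ and call the remaining members *rows*. Filter pool 2 by $B^+z$ and call the remaining members *columns*. Changing one member of a two-edge bridge is a 3-exchange. The constant $\Lambda$ will be large enough for each estimate below.

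By (∗) with $S=\{A\}$, there is a set $S_1$ of $\lceil20\ln n\rceil$ columns $B$ for which $(A,B)$ has excess in $(v_i-2\kappa,v_i-\kappa]$. Cut $(v_i-3\kappa,v_i-2\kappa]$ into $\lceil2\ln n\rceil$ equal intervals, each of length at least $2/(\beta n)$, and use them in descending order.

We build sets $S_2,S_3,\dots$, consisting alternately of unused rows and unused columns, with $|S_{j+1}|=2|S_j|$. Each member of $S_{j+1}$ is to form, with some member of $S_j$, a bridge whose excess lies in the $j$-th interval. Stop at the first set $S$ of columns with $|S|\ge\beta n/8$. This takes fewer than $2\ln n$ rounds and uses fewer than $\beta n$ edges. Each round examines new links, so by (∗) it fails with probability at most $e^{-|S_j|/2}\le n^{-10}$. Every column in $S$ now belongs to a bridge that can be reached by improving 3-exchanges and has excess greater than $v_i-3\kappa$.

Put $d=v_{i+1}-v_i$, so that $|d|\le\rho/10$. In pool 3 we seek an edge $B$ with
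$$w(yB^-),\ w(y'B^-)\le\rho/5,\qquad w(y'B^-)-w(yB^-)\in(d+2.5\kappa,\ d+3\kappa].$$
All but $o(n)$ members of the pool satisfy this independently with probability at least $\rho\kappa/40$. Having found $B$, we seek $C'\in S$ such that $(B,C')$ has excess in $(v_i-3.5\kappa,v_i-3\kappa]$. All but $o(n)$ members of $S$ do so independently with probability at least $\kappa/2$. Each search fails with probability at most $n^{-10}$.

Reach a bridge containing $C'$, change its row to $B$, and perform the slide while keeping the bridge. The slide replaces $yB^-,xy'$ by $yx,y'B^-$. The new excess lies in $(v_{i+1}-\kappa,v_{i+1}]$, so by (2) this 2-exchange is improving, and the new bridge is ready. This proves the claim in both cases.

It remains to start and to finish. Two filtered pools and one use of (∗) give a ready bridge for $N_0$. Passing to it from $G$ is a 3-exchange, which is improving because its excess is less than $g_1$. Passing from a ready bridge for $N_\ell$ to $T$ is also a 3-exchange, which is improving because the excess is greater than $\tau$. □

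A bridge holds only a bounded excess. The weight released by the heavier greedy edges must therefore be stored until it is needed, and we use the second hole for this.

**Lemma 4.2** *Let $0<\lambda=O((\ln n)/n)$, and let $T$ be a perfect matching determined by $\mathcal F_{\tau/4}$. Whp, if all edges of $T$ have weight at most $n^{-1/5}$ and*
$$w(T)+15\lambda|T\setminus G|\le(\ln n)/30, \tag{3}$$
*then there is a $\lambda$-plan with goal $T$.*

**Proof:** Let $Z'$ be the set of nodes of the last $\lceil n^{0.1}\rceil$ greedy edges. By a fixed rule, choose a set $H_1$ of $\lceil\ln^4n\rceil$ edges of $T$ that avoid $Z'$. Whp the following hold.

(i) For all nodes $u\ne v$, at least $n^{1/4}$ edges $ab$ in the first half of the greedy run have $w(ua),w(bv)\le n^{-1/3}$.

(ii) For all nodes $u\ne v$ not covered by $H_1$, some $ab\in H_1$ has $ua$ and $bv$ small.

(iii) Every node meets at least $n\tau/2$ edges with weight in $(\tau/2,\tau]$.

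For (i), condition on the greedy run. By Lemma 2.1 the relevant weights are independent and uniform on intervals $[s,1]$ with $s=O((\ln n)/n)$. So each edge $ab$ that avoids $u,v$ works with probability $(1-o(1))n^{-2/3}$. For (ii), condition on $\mathcal F_{\tau/4}$. Each $ab$ then works independently with probability at least $\tau^2/4$. Property (iii) is immediate.

Let $z=z_0$ be one hole of $N_0$. Using (iii), choose successively distinct edges $x_jz_j$ of $T$, for $1\le j\le\lceil4\ln^2n\rceil$, that avoid $Z'$ and $H_1$ and have $w(z_{j-1}x_j)\in(\tau/2,\tau]$. Let $H$ consist of these edges and $H_1$.

*The walk.* We first describe the slides of the other hole $y$, leaving $z$ in place. Suppose that only $O(n^{0.1})$ slides have been made. We can then *move the hole to* any matched node $u$ as follows. Let $u'$ be the partner of $u$. By (i) there is an edge $ab$ of $G$, still in the matching, outside $H$ and different from $uu'$, with $w(ya),w(bu')\le n^{-1/3}$. Slide along $ya$ and then along $bu'$.

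The walk has three parts.

1. Take in turn each edge of $H$ that is not in the matching. Move the hole to one of its ends, unless it is already at one, and slide along the edge. Edges of $H$ already present are never deleted. Call the resulting matching $N^*$.
2. Take in turn each greedy edge with $n^{0.01}\le r\le n^{0.1}$ that is still present, and delete it by moving the hole to one of its ends.
3. The symmetric difference with $T$ now consists of alternating cycles and one path between the holes, all disjoint from $H$. For each cycle, choose a node $x$ on it, and by (ii) an edge $ab\in H_1$ with $ya$ and $bx$ small. Slide along $ya$, along $bx$, along the edges of $T$ around the cycle, and finally along $ba$. This corrects the cycle and returns the hole to $y$. When no cycle is left, slide along all edges of $T$ on the path except the last.

A cycle with $j\ge2$ edges of $T$ takes $j+3\le3j$ slides. So parts 2 and 3 take at most $3|T\setminus G|+O(n^{0.1})$ slides.

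Let $\bar w$ give each edge the weight $\min(w,\tau)$. We claim that the matching $N$ reached $t$ slides after $N^*$ satisfies
$$\bar w(N)-\bar w(N^*)+5\lambda t\le\tau. \tag{4}$$
In part 2, both the inserted weight and $\lambda t$ are $o(\tau)$, so (4) holds there.

The greedy edges named in part 2 have total weight $(0.045+o(1))\ln n$, and each has weight at most $4n^{-0.01}\ln n$. Part 1 deleted only $O(\ln^4n)$ of them. Hence $\bar w(N)-\bar w(N^*)\le-0.04\ln n$ at the end of part 2. At any moment of part 3, the edges that were absent at the end of part 2 are edges of $T$ and at most two small edges. So (3) gives (4) in part 3 as well.

*Storing weight.* Parts 2 and 3 never touch the nodes $x_j$ and $z_j$. We may therefore interleave them with slides of the second hole. A *push* slides from $z_{j-1}$ along $z_{j-1}x_j$, and a *pop* undoes the most recent push that is still in place.

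Put $v_0=0.85\rho$. In part 1, decrease $v$ at each slide by $\lambda$ plus the inserted weight. This satisfies (2) and ends at a value $v^*=0.85\rho-o(1)$. From then on put
$$v_{i+1}=v_i-\lambda-\bar w(N_{i+1})+\bar w(N_i).$$
This also satisfies (2), because every inserted edge is small.

After each slide of the walk, push while $v>v^*+\tau$ and pop while $v<v^*-\tau$. A slide of the walk changes $v$ by at most $\tau+\lambda$. A push lowers $v$, and a pop raises it, by an amount between $\tau/3$ and $\tau+\lambda$. So at most four of these follow each slide of the walk, and $v$ stays within $3\tau$ of $v^*$.

The rule can always be obeyed. If no push is in place, (4) gives $v\ge v^*-\tau$, so no pop is required. If all pushes are in place, then $\bar w(N_i)\ge2\ln n>\bar w(N^*)$, so no push is required.

After the walk, pop the remaining pushes with $v$ held constant. Each pop lowers the weight by more than $\lambda$, so (2) still holds. The resulting plan has $O(n)$ slides. □

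**Proof of theorem.** (a) Let $T$ be the lightest perfect matching made of edges of weight at most $\tau/4$, or $G$ if there is none. It is determined by $\mathcal F_{\tau/4}$. By Lemma 2.2, whp it is the optimum and all its edges have weight at most $n^{-1/5}$. The expected optimum is bounded and $\lambda_4n=o(1)$, so (3) holds whp. By Lemmas 2.1, 4.1 and 4.2, the optimum can be reached with probability at least $1-\rho-o(1)$. Since $\rho$ is arbitrary, (a) follows.

(b) We may assume $\eta<1$. Take $\rho=\eta/3$ and $r=\lceil n/(500\Lambda)\rceil$. Let $T'$ consist of the first $n-r$ greedy edges and a minimum perfect matching of the remaining $2r$ nodes. Given the first $n-r$ steps, the weights among those nodes are independent and uniform on $[s,1]$. Here $s=0$ for Greedy I and $s=g_{r+1}$ for Greedy II. Therefore
$$E\big(w(T')\big)\le\sum_{i=r+1}^n\frac2i+r\,E(g_{r+1})+O(1)\le2\ln(500\Lambda)+O(1).$$
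Choose $C$ so that $P\{w(T')>C\}\le\eta/3$.

By Lemmas 2.1 and 2.2, whp all edges of $T'$ have weight at most $n^{-1/5}$. So whp $T'$ equals the matching $T$ defined in the same way from the edges of weight at most $\tau/4$, and $T$ is determined by $\mathcal F_{\tau/4}$. Since $15\lambda_3r=(0.03+o(1))\ln n$, condition (3) holds whp. By Lemmas 4.1 and 4.2, with probability at least $1-2\eta/3-o(1)$ the matching $T$ can be reached and has weight at most $C$. □

## 5. Conclusions and Extensions

Under uniform random weights, Akl's second phase improves the greedy heuristics by at most a constant factor, however its exchanges are selected. Theorem 3.1 holds for all starting solutions of weight $n^{o(1)}$ at once. It therefore limits a second phase of 2-exchanges after any other heuristic that achieves such a weight, whether for matchings or for tours.

Theorem 4.1 shows that for matchings no logarithmic lower bound of this kind holds for larger exchanges. Any such bound for 3-exchanges or 4-exchanges must use a property of the rule that selects them.

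We have not tried to optimize the constant $1/1000$ or the exponent $0.995$, and we do not know their best values. We also do not know whether 3-exchanges can reach the exact optimum. Our construction spends a constant times $(\ln n)/n$ on each slide, while the greedy matching supplies only about $\frac12\ln n$ in all. For this method the question therefore turns on the constants.
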